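# Kernel PCA in Input-Sparsity Time under Rotation Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We are given $n$ points, the rows of a sparse matrix $A\in\mathbb R^{n\times d}$, and a kernel. Kernel PCA asks for a rank-$k$ approximation of the points in feature space whose error is within a factor $1+\varepsilon$ of optimal. Musco and Woodruff (NIPS 2017) asked whether, for radial kernels, it can be computed in time $O(\mathrm{nnz}(A))+n\cdot\mathrm{poly}(k/\varepsilon)$, with no dependence on the spectrum of the kernel matrix. We prove that it can. The bound does not depend, even logarithmically, on the eigenvalues, the bandwidth or the radius of the data, and the kernel is used only as a black box. With $n$ replaced by $n+d$, the bound holds for every rotation-invariant kernel, including polynomial kernels of any degree.

We also determine, up to a factor $\log k$, how far the inputs of a Gaussian kernel method can be compressed by a random linear map. To preserve the kernel matrix spectrally at rank $k$, $O(k^2\log k/\varepsilon^2)$ dimensions suffice and $\Omega(k^2/\varepsilon^2)$ are necessary.

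## 1 Introduction

Linear PCA of a sparse matrix costs little more than reading the matrix: a near-optimal rank-$k$ approximation takes time $O(\mathrm{nnz}(A))+(n+d)\,\mathrm{poly}(k/\varepsilon)$ [Clarkson and Woodruff, 2013]. Kernel methods have lacked such a guarantee.

Consider, as an example, a large collection of genetic records with many features each, compared through a Gaussian or Laplace kernel. One column of the kernel matrix costs a full pass over the data, and a rank-$k$ summary needs at least $k$ columns. Random features avoid these passes, but their cost grows as the data spread out or as the eigenvalues of the kernel matrix decay. Fast decay is the very situation in which a low-rank summary is useful.

Musco and Woodruff [2017] posed the resulting question. Can kernel PCA for radial kernels be solved in time $O(\mathrm{nnz}(A))+n\cdot\mathrm{poly}(k/\varepsilon)$, or is a worse dependence on $n$ or on the eigenvalues unavoidable? They also asked how large a class of kernels admits input-sparsity time.

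**Our Contributions:** (i) We achieve this running time for every radial kernel. (ii) For every rotation-invariant kernel we achieve $O(\mathrm{nnz}(A))+(n+b)\,\mathrm{poly}(k/\varepsilon)$, where $b\le d$ is the largest number of nonzeros in a row. Both algorithms return a spectral approximation of the kernel matrix, which is stronger than the PCA guarantee. (iii) We show that a random linear sketch of the *inputs*, chosen without knowing the data or the kernel, spectrally preserves radial kernel matrices. For scale mixtures of Gaussian kernels we find the optimal sketch dimension up to a logarithm.

**Prior Work:** *Landmark Methods:* Adaptive sampling [Deshpande and Vempala, 2006] and recursive Nyström sampling [Musco and Musco, 2017] apply to all kernels. The latter evaluates $\tilde O(k/\varepsilon)$ columns, at cost $\tilde O(\mathrm{nnz}(A)\,k/\varepsilon)$. We also select landmarks, but we evaluate exact columns only on a small subsample.

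*Fourier Features:* Using the features of Rahimi and Recht [2007], Musco and Woodruff [2017] obtain, for radial kernels, time
$$O(\mathrm{nnz}(A))+\tilde O\Big(n^{\omega+1.5}\big(k/(\sigma_{k+1}\varepsilon^2)\big)^{\omega-1.5}\Big).$$
Here $\sigma_{k+1}$ is the $(k+1)$-st eigenvalue of the kernel matrix and $\omega$ is the matrix multiplication exponent. Such features can be evaluated quickly [Mahabadi et al., 2026], but their number must in general grow with $n$ [Avron et al., 2017]. Erdélyi et al. [2020] remove the dependence on radius and regularization for Gaussian and Cauchy kernels in one dimension. Theirs is the closest earlier analysis, and we borrow its combination of column subset selection with Turán-type inequalities.

*Tensor Sketches:* For the polynomial kernel of degree $q$, Avron et al. [2014] give input-sparsity algorithms with a term exponential in $q$. Ahle et al. [2020] and Woodruff and Zandieh [2020] make the dependence polynomial. They also treat the Gaussian kernel, with an overhead polynomial in the radius of the data. Our bounds involve neither degree nor radius.

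*Sampling and Sketching Tools:* We use sketched regression [Sarlós, 2006], sampled matrix products [Drineas et al., 2006], and the leave-one-out analysis of uniform sampling [Cohen et al., 2015]. The choice of regularization and its link to PCA follow Cohen et al. [2017].

## 2 Problem Setting

The points $x_1,\dots,x_n\in\mathbb R^d$ are the rows of $A$, and $b=\max_i\mathrm{nnz}(x_i)$. The kernel $\kappa(x,y)=\langle\phi(x),\phi(y)\rangle$ is real, continuous and positive semidefinite on $\mathbb R^d$.

We call $\kappa$ *rotation-invariant* if it is a function of $\|x\|^2$, $\|y\|^2$ and $\langle x,y\rangle$. Polynomial kernels and fully connected ReLU neural tangent kernels are examples. We call it *radial* if it is a function of $\|x-y\|$, as the Gaussian, Laplace and Matérn kernels are. Radial kernels are rotation-invariant.

Like Musco and Woodruff, we work in the real RAM model. Evaluating $\kappa$ from the three scalars above has unit cost, and an $r\times r$ eigendecomposition costs $\mathrm{poly}(r)$. Throughout, $\varepsilon\in(0,1/2]$, and $C$ denotes an absolute constant that may change from line to line.

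Let $K=(\kappa(x_i,x_j))$ have eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$. Put
$$\mathrm{tail}_k(K)=\sum_{i>k}\sigma_i,\qquad \lambda_k=\lambda_k(K)=\mathrm{tail}_k(K)/k .$$

**Definition:** A matrix $Z\in\mathbb R^{n\times k}$ with orthonormal columns solves *kernel PCA* if
$$\mathrm{tr}\big((I-ZZ^\top)K\big)\le(1+\varepsilon)\,\mathrm{tail}_k(K).$$
The left side equals $\|\Phi-ZZ^\top\Phi\|_F^2$ for any $\Phi$ with $\Phi\Phi^\top=K$.

**Definition:** We write $\tilde K\approx_{\varepsilon,\lambda}K$ if $-\varepsilon(K+\lambda I)\preceq\tilde K-K\preceq\varepsilon(K+\lambda I)$.

We obtain this at $\lambda=\lambda_k$, and hence at every larger $\lambda$. If $K$ has rank at most $k$, then $\lambda_k=0$ and the whole spectrum is preserved.

*CountSketch:* A CountSketch $S\in\mathbb R^{m\times d}$ has, independently in each column, one random sign in a random row. Applying it to all the points takes time $O(\mathrm{nnz}(A)+nm)$. For a subspace $U$, let $\Delta(U)$ be the maximum of $|\|Su\|^2-1|$ over unit vectors $u\in U$. The standard variance bound, and its sum over an orthonormal basis of $U$, give
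$$\mathbb E\big(\langle Su,Sv\rangle-\langle u,v\rangle\big)^2\le\frac{2\|u\|^2\|v\|^2}{m},\qquad \mathbb E\,\Delta(U)^2\le\frac{2(\dim U)^2}{m}.\tag{1}$$
The same bounds hold for a matrix with independent $N(0,1/m)$ entries.

*Main Problem:* Can kernel PCA be solved in time $O(\mathrm{nnz}(A))+n\cdot\mathrm{poly}(k/\varepsilon)$ on all inputs?

**Our Approach:** For a set $L$ of landmark points, let $\Pi_L$ be the orthogonal projection onto the span of $\phi(L)$. We call $\Pi_L\phi(x)$ the *Nyström feature* of $x$, and $\rho_L(x)=\|\phi(x)-\Pi_L\phi(x)\|$ its *residual*. Without a time constraint, we would choose landmarks according to their residuals and output the Nyström features.

*Challenges:* This requires the inner product of every point with every landmark. Sketched inner products are cheap, but the kernel may be arbitrarily steep and the kernel matrix of the landmarks may be arbitrarily ill-conditioned. The permitted error, $\varepsilon\,\mathrm{tail}_k(K)$, may be arbitrarily small.

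*Our Solution:* We use the sketch to define a *surrogate point* $x'$, and we evaluate the kernel exactly at $x'$. The surrogate has the same norm as $x$, and its distance to $x$ is a small fraction of the distance from $x$ to the span of the landmarks. The following theorem shows that this accuracy carries over to feature space, whatever the kernel.

**Theorem 1.** *Let $\kappa$ be rotation-invariant, and let $V=\mathrm{span}(L)$ have codimension at least $7$. Let $x\notin V$, $\|x'\|=\|x\|$ and $t=\|x-x'\|/\mathrm{dist}(x,V)$. Then:*

*(a) $\rho_L(x')\le(3+2t)\rho_L(x)$. If $t\le1/2$, also $\rho_L(x')\ge\rho_L(x)/3$.*

*(b) $\|\Pi_L\phi(x')-\Pi_L\phi(x)\|\le C\,t\,\rho_L(x)$.*

## 3 The Algorithm

Let $r_0=O(k^2\log 2k)$ be the number of landmarks used by adaptive sampling (Theorem 5 in Appendix B). For sufficiently large constants $C_1,C_2,C_3$, chosen in this order, set
$$r_1=\lceil C_1kr_0\rceil,\quad r_2=\lceil C_2k^4r_0^2/\varepsilon^2\rceil,\quad r=r_0+r_1+r_2,\quad m=\lceil C_3r^2\rceil .$$

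**The Procedure PROBE:** This procedure estimates all Nyström features and residuals using one sketch.

> **Algorithm 1:** PROBE$(L)$, for $|L|\le r$.
>
> 1. If $d<r+7$, set $x_i'=x_i$ for all $i$ and go to Step 5.
> 2. Compute all norms $\|x_i\|$ and all inner products between landmarks exactly. Draw a fresh CountSketch $S$ with $m$ rows and compute all $Sx_i$.
> 3. For each $i$, find a linear combination $\hat y_i$ of the landmarks that minimizes $\|Sx_i-S\hat y_i\|$. Let $\hat h_i$ be the minimum.
> 4. Let $\hat x_i=\hat y_i+\hat h_i\zeta_i$, where $\zeta_i$ is a unit vector orthogonal to $L$. Let $x_i'=\|x_i\|\hat x_i/\|\hat x_i\|$, or $x_i'=\|x_i\|\zeta_i$ if $\hat x_i=0$.
> 5. Return $f_i=\Pi_L\phi(x_i')$, written in an orthonormal basis, and $e_i=\rho_L(x_i')^2$.

The vectors in Step 4 are never formed. Step 5 needs only $\|x_i'\|$ and the inner products of $x_i'$ with the landmarks. These follow from $\hat h_i$, the coefficients of $\hat y_i$ and Step 2, and they do not depend on $\zeta_i$. Thus PROBE takes time $O(\mathrm{nnz}(A))+(n+b)\,\mathrm{poly}(r)$.

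**Description of the Algorithm:** A small uniform sample yields landmarks that serve all but a few points. We find those points, refine once by sampling, and compute the features.

> **Algorithm 2:** Spectral approximation.
>
> 1. Put each point in $Y$ independently with probability $1/r_0$. Abort if $Y$ has more than $10^4\,\mathrm{nnz}(A)/r_0$ nonzeros. Run exact adaptive sampling on $Y$ to obtain $L_0$.
> 2. Run PROBE$(L_0)$. Form $L_1$ by adding the $r_1$ points with largest $e_i$ (all points if $n<r_1$).
> 3. Run PROBE$(L_1)$. Form $L_2$ by adding $r_2$ independent samples with probabilities proportional to $e_i$ (none if all $e_i=0$).
> 4. Run PROBE$(L_2)$ and return $F=[f_1,\dots,f_n]$.

**Theorem 2.** *The following guarantees hold with probability at least $0.99$.*

**(Rotation-Invariant Kernels)** *Algorithm 2 runs in time $O(\mathrm{nnz}(A))+(n+b)\,\mathrm{poly}(k/\varepsilon)$ and returns $F$, with $\mathrm{poly}(k/\varepsilon)$ rows, such that $F^\top F\approx_{\varepsilon,\lambda_k}K$.*

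**(Radial Kernels)** *For a radial kernel, such an $F$ can be computed in time $O(\mathrm{nnz}(A))+n\cdot\mathrm{poly}(k/\varepsilon)$.*

**(Kernel PCA)** *In each case, kernel PCA can be solved within the same time bound.*

**Sketching the Inputs of a Radial Kernel:** The term $b\cdot\mathrm{poly}(k/\varepsilon)$ pays for exact inner products between landmarks. For radial kernels we remove it by first replacing each $x_i$ with a sketch $Sx_i\in\mathbb R^m$. Let $K'$ be the kernel matrix of the sketched points.

**Theorem 3.**

**(Sparse Sketch)** *Let $\kappa$ be radial and let $S$ be a CountSketch with $Ck^6/\varepsilon^2\le m\le d$ rows. With probability at least $0.999$, $K'\approx_{\varepsilon,\lambda_k}K$ and $\lambda_{4k}(K')\le30\lambda_k(K)$.*

**(Gaussian Sketch)** *Let $\kappa(x,y)=\int e^{-\tau\|x-y\|^2/2}\,\nu(d\tau)$ for a finite measure $\nu$ on $[0,\infty)$. Let $S$ have independent $N(0,1/m)$ entries, with $m\ge Ck^2\log(2k)/\varepsilon^2$. With probability at least $0.999$, $K'\approx_{\varepsilon,\lambda_k}K$.*

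**(Lower Bound)** *Let $k\ge2$ and $d\ge4$. Suppose a distribution on $m\times d$ matrices gives $K'\approx_{\varepsilon,\lambda_k}K$ with probability at least $0.99$, for the Gaussian kernel on every set of $k$ points. Then $m\ge\min\{d/2,\ (k-1)^2/(10\varepsilon^2)\}$.*

The kernels in the second part are exactly the radial kernels that are positive semidefinite in all dimensions [Schoenberg, 1938].

**Differences from Frobenius Approximation of $K$:** Musco and Woodruff also show that relative-error low-rank approximation of $K$ itself, in Frobenius norm, is as hard as multiplying $A$ by a $d\times k$ matrix. This does not conflict with Theorem 2, which allows relative error $\varepsilon$ on the large eigenvalues.

## 4 Discussion

Kernel PCA has input-sparsity complexity for all radial kernels, and the same holds for all rotation-invariant kernels up to the term $b\cdot\mathrm{poly}(k/\varepsilon)$. We do not know whether that term can always be removed. Our polynomials are large, since Algorithm 2 uses $\tilde O(k^8/\varepsilon^2)$ landmarks. We count arithmetic operations and make no claim about numerical stability.

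## A Proof of Theorem 1

Let $P_p$ be the degree-$p$ Gegenbauer polynomial of the unit sphere in $\mathbb R^D$, normalized by $P_p(1)=1$, and put $q_p(\theta)=P_p(\cos\theta)$. Let $\xi$ be the first coordinate of a uniform unit vector in $\mathbb R^{D-1}$. Its density is proportional to $(1-\xi^2)^{(D-4)/2}$. We need three classical facts.

**Theorem 4** [Schoenberg, 1942; DLMF]. *A continuous positive semidefinite kernel on this sphere that depends only on $\langle w,w'\rangle$ equals $\sum_pa_pP_p(\langle w,w'\rangle)$, with $a_p\ge0$ and $\sum_pa_p<\infty$. Moreover,*
$$q_p(\theta)=\mathbb E(\cos\theta+\mathrm i\xi\sin\theta)^p,\qquad q_p(\theta)q_p(\theta')=\mathbb E\,P_p(\cos\theta\cos\theta'+\xi\sin\theta\sin\theta').$$

The next bound is an analogue of the Schwarz–Pick inequality. Its constant depends on neither $p$ nor $D$.

**Lemma 1.** *For $D\ge8$ and $0<\theta<\pi$, we have $\sin\theta\,|q_p'(\theta)|\le C\sqrt{1-q_p(\theta)^2}$.*

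*Proof.* The case $p=0$ is trivial. Write $q=q_p(\theta)$ and $w=\cos\theta+\mathrm i\xi\sin\theta$. The variable $X=\xi^2/(1-\xi^2)$ is a ratio of independent $\chi^2_1$ and $\chi^2_{D-2}$ variables, so $\mathbb EX^2=3/((D-4)(D-6))$.

Since $\sin\theta\,\partial_\theta w=-\sin^2\theta+\cos\theta\,\xi\,\partial_\xi w$,
$$\sin\theta\,q_p'(\theta)=-\mathbb E\big[p\sin^2\theta\;w^{p-1}\big]+\cos\theta\;\mathbb E\big[\xi\,\partial_\xi(w^p-q)\big].$$

For the first term, $1-|w|^2=(1-\xi^2)\sin^2\theta$, and $p|w|^{p-1}\le\sum_{j<p}|w|^{2j}$ by the AM–GM inequality. Hence
$$p\sin^2\theta\,|w|^{p-1}\le(1+X)(1-|w|^{2p}).$$
Also $\mathbb E(1-|w|^{2p})^2\le1-\mathbb E|w|^{2p}\le1-q^2$. Cauchy–Schwarz bounds the first term by $C\sqrt{1-q^2}$.

Integration by parts turns the second expectation into $\mathbb E[(w^p-q)((D-4)X-1)]$. Since $\mathbb E|w^p-q|^2\le1-q^2$, Cauchy–Schwarz gives the same bound. ∎

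*Proof of Theorem 1.* Drop the subscript $L$. Write $x=y+z$ with $y\in V$ and $z\perp V$, and let $h=\|z\|$.

**(a)** We claim that
$$\|u\|=\|u'\|=\|x\|\ \text{ and }\ \|u-u'\|\le2h\quad\Longrightarrow\quad\|\phi(u)-\phi(u')\|\le2\rho(x).\tag{2}$$
Choose $z''\perp V$ with $\|z''\|=h$ and $\|z-z''\|=\|u-u'\|$, and let $x''=y+z''$. The points $x$ and $x''$ have the same norm and the same inner products with $L$. They therefore have the same Nyström feature and the same residual, so $\|\phi(x)-\phi(x'')\|\le2\rho(x)$. The pairs $(u,u')$ and $(x,x'')$ have the same Gram matrix, which proves (2).

A shortest great-circle arc from $x$ to $x'$ has length at most $\pi th/2$. Cut it into at most $1+t$ pieces of length at most $2h$. By (2),
$$\|\phi(x)-\phi(x')\|\le2(1+t)\rho(x).\tag{3}$$
This gives the upper bound in (a). If $t\le1/2$, then $\mathrm{dist}(x',V)\ge h/2\ge\|x-x'\|$. Applying (2) with $x'$ in place of $x$ gives $\rho(x)\le3\rho(x')$.

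**(b)** For $t>1/2$, use (3). Suppose $t\le1/2$, and write $x'=y'+z'$ with $y'\in V$ and $z'\perp V$. Rotating $z'$ to point along $z$ preserves $\Pi\phi(x')$ and does not increase $\|x-x'\|$, so assume it does. If $y'=y$, then $x'=x$ and we are done.

Otherwise let $v$ be the unit vector along $y'-y$, let $y_0=y-\langle y,v\rangle v$, and let $R^2=\|x\|^2-\|y_0\|^2$. For unit $\zeta\perp V$, define
$$x(\theta,\zeta)=y_0+R\cos\theta\,v+R\sin\theta\,\zeta,\qquad x(\theta)=x(\theta,z/h).$$
Then $x=x(\theta_0)$ and $x'=x(\theta_1)$ for some $\theta_0,\theta_1\in(0,\pi)$.

The points $x(\theta,\zeta)$ form a sphere $\{y_0+Rw\}$, with $w$ a unit vector in a space of dimension $D=\mathrm{codim}(V)+1\ge8$. On this sphere $\kappa$ depends only on $\langle w,w'\rangle$. Let $a_p$ be its coefficients in Theorem 4, and put $\Psi(\theta)=\mathbb E_\zeta\,\phi(x(\theta,\zeta))$ for uniform $\zeta$. The product formula gives
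$$\langle\Psi(\theta),\Psi(\theta')\rangle=\sum_pa_p\,q_p(\theta)q_p(\theta').$$
The vector $\Pi\phi(x(\theta,\zeta))$ does not depend on $\zeta$, so it equals $\Pi\Psi(\theta)$. Consequently
$$\sum_pa_p\big(1-q_p(\theta)^2\big)=\|\phi(x(\theta))\|^2-\|\Psi(\theta)\|^2\le\rho(x(\theta))^2 .$$
By Minkowski's integral inequality and Lemma 1, integrating between $\theta_0$ and $\theta_1$,
$$\|\Pi\phi(x)-\Pi\phi(x')\|\le\|\Psi(\theta_0)-\Psi(\theta_1)\|\le\int\Big(\sum_pa_p\,q_p'(\theta)^2\Big)^{1/2}d\theta\le C\int\frac{\rho(x(\theta))}{R\sin\theta}\,R\,d\theta .$$
This arc is at most a semicircle. So its length is at most $\pi th/2$, and all its points are within $th$ of $x$. Along it, $R\sin\theta=\mathrm{dist}(x(\theta),V)\ge h/2$, and $\rho(x(\theta))\le4\rho(x)$ by (a). This proves (b). ∎

## B Approximation and Efficiency Guarantees for Algorithm 2

Two conventions apply here and in Appendix C. First, we prove each upper bound for an arbitrary fixed $\lambda>\lambda_k$. The algorithms do not depend on $\lambda$, and the success events decrease to the event for $\lambda_k$ as $\lambda\downarrow\lambda_k$, so this suffices. For such $\lambda$,
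$$\mathrm{tr}\big(K(K+\lambda I)^{-1}\big)\le k+\mathrm{tail}_k(K)/\lambda\le2k.\tag{4}$$
By interlacing, the same holds for principal submatrices of $K$.

Second, we call an event *likely* if it adds at most $10^{-4}$ to the failure probability. We assume that earlier likely events hold. By Markov's inequality, it is likely that a nonnegative variable is at most $C$ times its mean.

**Guarantees for PROBE:**

**Lemma 2.** *Fix $L$ with $|L|\le r$, and let $\rho_i=\rho_L(x_i)$. There is a likely event $G$ such that, for every $i$,*
$$\mathbb E\big[1_G\|f_i-\Pi_L\phi(x_i)\|^2\big]\le\frac{Cr}{m}\rho_i^2,\qquad \mathbb E[1_G\,e_i]\le C\rho_i^2,\qquad \Pr\big[G,\ e_i<\rho_i^2/9\big]\le\frac{Cr}{m}.$$

*Proof.* If $d<r+7$, the outputs are exact. Otherwise let $V=\mathrm{span}(L)$ and $G=\{\Delta(V)\le1/2\}$, which is likely by (1). Write $x_i=y+z$ with $y\in V$, $z\perp V$ and $h=\|z\|$.

If $h=0$, then $x_i'=x_i$ on $G$. If $h>0$, we may take $\zeta_i=z/h$. Let the columns of $U$ be an orthonormal basis of $V$. On $G$, the normal equations give
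$$\|\hat y_i-y\|\le2\|U^\top S^\top Sz\|,\qquad |\hat h_i-h|\le\frac{|\|Sz\|^2-h^2|}{h}+2\|\hat y_i-y\|.$$
By (1), $\mathbb E[1_G\|\hat x_i-x_i\|^2]\le Crh^2/m$. Also $\|x_i'-\hat x_i\|=|\|x_i\|-\|\hat x_i\||\le\|\hat x_i-x_i\|$. So $t=\|x_i'-x_i\|/h$ satisfies $\mathbb E[1_Gt^2]\le Cr/m$. All three claims now follow from Theorem 1, the last by Markov's inequality for the event $t>1/2$. ∎

**Guarantees for the Landmarks:** We quote the analysis of adaptive sampling. Each round draws landmarks with probabilities proportional to the current squared residuals.

**Theorem 5** [Deshpande and Vempala, 2006; Deshpande et al., 2006]. *After $k$ rounds of one draw each, the expected sum of squared residuals is at most $(k+1)!\,\mathrm{tail}_k$. A round of $2k$ independent draws, started from a sum $\mathcal R$, leaves an expected sum of at most $\mathrm{tail}_k+\mathcal R/2$.*

We run $\lceil\log_2(k+1)!\rceil$ rounds of the second kind after the first $k$ rounds. This uses $r_0=O(k^2\log2k)$ landmarks and leaves an expected sum of at most $3\,\mathrm{tail}_k$.

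**Lemma 3.** *Algorithm 2 runs in time $O(\mathrm{nnz}(A))+(n+b)\,\mathrm{poly}(k/\varepsilon)$. With probability at least $0.998$, $F^\top F\approx_{\varepsilon,\lambda_k}K$.*

*Proof.* Step 1 computes $r_0$ kernel columns on $Y$ and updates a Cholesky factor. It takes time $O(\mathrm{nnz}(A)+nr_0^2)$, and it is likely not to abort. The other steps make three calls to PROBE. This gives the running time. We now follow the four steps, writing $\phi_i=\phi(x_i)$.

*Step 1.* Let $\rho_i=\rho_{L_0}(x_i)$ and $B=\lambda+\sum_{i\in Y}\rho_i^2$. By Theorem 5, it is likely that $B\le Ck\lambda$.

Put $T_Y=\lambda I+\sum_{j\in Y}\phi_j\phi_j^*$ and $\ell_i=\langle\phi_i,T_{Y\setminus\{i\}}^{-1}\phi_i\rangle$. With $Q=I-\Pi_{L_0}$,
$$\rho_i^2\le\|QT_YQ\|\,\langle\phi_i,T_Y^{-1}\phi_i\rangle\le B\ell_i .$$
If $i\in Y$, then $\langle\phi_i,T_Y^{-1}\phi_i\rangle=\ell_i/(1+\ell_i)$. Moreover, $\ell_i$ is independent of the event $i\in Y$. So (4) gives
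$$\frac1{r_0}\sum_{i=1}^n\mathbb E\frac{\ell_i}{1+\ell_i}=\mathbb E\sum_{i\in Y}\langle\phi_i,T_Y^{-1}\phi_i\rangle\le2k .$$
Hence it is likely that $\sum_i\min(1,\rho_i^2/B)\le N$, where $N=Ckr_0$. The set $H=\{i:\rho_i^2>B\}$ then satisfies $|H|\le N$ and $\sum_{i\notin H}\rho_i^2\le NB$.

*Step 2.* By Lemma 2, it is likely that $e_i>B/9$ for all $i\in H$, because $Nr/m$ is small. It is also likely that $\sum_{i\notin H}e_i\le CNB$. Then at most $CN\le r_1$ indices have $e_i>B/9$, so every point of $H$ joins $L_1$. Therefore
$$\sum_i\rho_{L_1}(x_i)^2\le NB\le P\lambda,\qquad P=Ck^2r_0 .\tag{5}$$
Our parameters make $P^2/(\varepsilon^2r_2)$ and $rP/(\varepsilon^2m)$ smaller than any desired constant.

*Step 3.* Let $u_i=(I-\Pi_{L_1})\phi_i$ and $J=\{i:e_i\ge\|u_i\|^2/9>0\}$. By Lemma 2 and (5), the bounds
$$\sum_ie_i\le CP\lambda,\qquad\sum_{i\notin J}\|u_i\|^2\le\varepsilon\lambda/4$$
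are both likely. Let $p_i$ be the sampling probabilities and $T=\sum_{i\in J}u_iu_i^*$. Let $\hat T$ be the average of $1_{i\in J}\,u_iu_i^*/p_i$ over the $r_2$ samples, with $\hat T=0$ if $J$ is empty. Then $\mathbb E\hat T=T$, and
$$\mathbb E\|T-\hat T\|_F^2\le\frac1{r_2}\sum_{i\in J}\frac{\|u_i\|^4}{p_i}\le\frac{CP^2\lambda^2}{r_2}.$$
So it is likely that $\|T-\hat T\|\le\varepsilon\lambda/4$.

The projection $Q_2=I-\Pi_{L_2}$ annihilates $\hat T$ and satisfies $Q_2u_i=Q_2\phi_i$. Thus $\|\sum_iQ_2\phi_i\phi_i^*Q_2\|\le\varepsilon\lambda/2$. For a unit vector $\alpha\in\mathbb R^n$, the number $a=\|\sum_i\alpha_i\Pi_{L_2}\phi_i\|$ therefore satisfies
$$0\le\alpha^\top K\alpha-a^2\le\varepsilon\lambda/2 .$$

*Step 4.* By Lemma 2 and (5), it is likely that $\sum_i\|f_i-\Pi_{L_2}\phi_i\|^2\le\varepsilon^2\lambda/16$. Then $|\|F\alpha\|-a|\le\varepsilon\sqrt\lambda/4$, so
$$\big|\|F\alpha\|^2-a^2\big|\le\tfrac\varepsilon2(a^2+\lambda).$$
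The last two displays give $F^\top F\approx_{\varepsilon,\lambda}K$. We used fewer than twenty likely events. ∎

## C Proof of Theorem 3

For a finite signed measure $\mu=\sum_j\alpha_j\delta_{p_j}$, write $\|\mu\|=\|\sum_j\alpha_j\phi(p_j)\|$, and use the corresponding inner product. Put $S\mu=\sum_j\alpha_j\delta_{Sp_j}$.

### C.1 Measures with Small Support

An *$N$-term sum* is a function $f(\omega)=\sum_{j\le N}c_je^{\mathrm i\langle\omega,p_j\rangle}$ with complex $c_j$ and real vectors $p_j$.

**Theorem 6** [Nazarov, 1993]. *Let $g$ be an $N$-term sum on $\mathbb R$, let $I$ be an interval, and let $E\subseteq I$ have positive measure. Then $\sup_I|g|\le(C|I|/|E|)^{N-1}\sup_E|g|$.*

**Lemma 4.** *If $f$ is an $N$-term sum on $\mathbb R^D$, with $D\le N$, and $a>0$, then*
$$\int|f|^2e^{-a\|\omega\|^2}d\omega\le e^{CN}\int_{\|\omega\|^2\le N/a}|f|^2\,d\omega .$$

*Proof.* Let $h=\sqrt{N/a}$, and let $g$ be the restriction of $f$ to a ray from the origin. On at least half of $[h/2,h]$, $|g|^2$ is at most twice its average over that interval. For an integer $j\ge1$, Theorem 6 gives
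$$\sup_{[0,jh]}|g|^2\le(Cj)^{2N}\,h^{-1}\int_{h/2}^h|g|^2 .$$
Integrating in polar coordinates costs a further factor of at most $(2j)^D$. Hence
$$\int_{\|\omega\|\le jh}|f|^2\le(Cj)^{3N}\int_{\|\omega\|\le h}|f|^2 .$$
Now sum over the shells $(j-1)h\le\|\omega\|<jh$, using $\sum_{j\ge1}(Cj)^{3N}e^{-(j-1)^2N}\le e^{CN}$. ∎

**Lemma 5.** *Let $\kappa$ be radial on $\mathbb R^d$, and let $\mu$ be supported on at most $N\le d/10$ points. Let $U$ be the span of their differences. If $\Delta(U)\le\eta\le1/2$, then*
$$e^{-CN\eta}\|\mu\|^2\le\|S\mu\|^2\le e^{CN\eta}\|\mu\|^2 .$$

*Proof.* Translate the support into $U$, and let $D=\dim U<N$. The case $D=0$ is trivial. Only distances matter, so we may replace $S$ by the map $e^E$ on $U$, where $E$ is symmetric and $\|E\|\le\eta$.

By Bochner's theorem and rotation invariance, $\kappa$ is a nonnegative mixture, over $R\ge0$, of the kernels $\mathbb E\,e^{\mathrm iR\langle\omega,x-y\rangle}$ with $\omega$ uniform on the unit sphere of $\mathbb R^d$. It suffices to treat one $R$. The projection of $\omega$ onto $U$ has density $p(\omega)\propto(1-\|\omega\|^2)_+^\beta$, where $\beta=(d-D-2)/2\ge4N$.

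Thus $I(s)=\|e^{sE}\mu\|^2=\int|f_s|^2p$, where $f_s(\omega)=f_0(e^{sE}\omega)$ is an $N$-term sum. We have $\partial_s|f_s|^2=\langle E\omega,\nabla|f_s|^2\rangle$. Integration by parts gives
$$|I'(s)|\le\eta\int|f_s|^2\Big(D+\frac{2\beta\|\omega\|^2}{1-\|\omega\|^2}\Big)p .\tag{6}$$

If $I(s)>0$, let $\mathbb E_s$ denote expectation under the density $|f_s|^2p/I(s)$. Apply Lemma 4 with $a=\beta/2$. We have $(1-\|\omega\|^2)_+^{\beta/2}\le e^{-a\|\omega\|^2}$ everywhere, and $(1-\|\omega\|^2)^\beta\ge e^{-4N}$ when $\|\omega\|^2\le2N/\beta$. Hence
$$\mathbb E_s(1-\|\omega\|^2)^{-\beta/2}\le e^{CN}.$$
By Jensen's inequality, $\mathbb E_s(1-\|\omega\|^2)^{-1}\le e^{2CN/\beta}\le1+C'N/\beta$. Substituting into (6) gives $|I'|\le CN\eta\,I$, which also holds when $I(s)=0$. Grönwall's inequality on $[0,1]$ finishes the proof. ∎

### C.2 Landmarks for the Analysis

We use an identity of Dereziński et al. [2020]. Draw $L\subseteq[n]$ with probability proportional to $\det(K_L/\lambda)$, where $K_L$ is the principal submatrix. Then $\mathbb E|L|=\mathrm{tr}(K(K+\lambda I)^{-1})$. Since $\det K_{L\cup\{i\}}=\rho_L(x_i)^2\det K_L$ for $i\notin L$, we also have $\mathbb E\sum_i\rho_L(x_i)^2=\lambda\,\mathbb E|L|$. By (4), some $L$ satisfies
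$$|L|\le4k,\qquad\sum_i\rho_i^2\le4k\lambda,\qquad\text{where }\rho_i=\rho_L(x_i).$$

If $L$ is empty, add one point. Translate the data so that a landmark is at the origin, which changes neither $K$ nor $K'$. Let $V=\mathrm{span}(L)$, and write $x_i=y_i+z_i$ with $y_i\in V$ and $z_i\perp V$.

Let $\gamma_a$ be measures on $L$ that represent an orthonormal basis of the span of $\phi(L)$. Put $B_{ai}=\langle\gamma_a,\delta_{x_i}\rangle$. Then
$$B^\top B\preceq K,\qquad\Big\|\delta_{x_i}-\sum_aB_{ai}\gamma_a\Big\|=\rho_i .$$

### C.3 The Sparse Sketch

Let $w_i=\delta_{x_i}-\delta_{y_i}$ and $v_i=\delta_{y_i}-\sum_aB_{ai}\gamma_a$. Choose $z'\perp V$ with $\|z'\|=\|z'-z_i\|=\|z_i\|$. The points $x_i$ and $y_i+z'$ have the same Nyström feature and residual, and they are at distance $\|z_i\|$. Since $\kappa$ is radial, $\|w_i\|\le2\rho_i$. It follows that $\|v_i\|\le3\rho_i$.

For an integer $j\ge2$, two points at distance at most $j\|z_i\|$ can be joined by $j$ steps of length exactly $\|z_i\|$. Hence, for $z_i\ne0$,
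$$\|Sw_i\|\le\big(2+\|Sz_i\|/\|z_i\|\big)\|w_i\| .\tag{7}$$

Call the measures $\gamma_a$, $v_i/\sqrt\lambda$ and $w_i/\sqrt\lambda$ *atoms*. Their squared norms sum to at most $56k$. For atoms $u,u'$, let $\Gamma_{uu'}=\langle Su,Su'\rangle-\langle u,u'\rangle$.

The measure $\sum_i\alpha_i\delta_{x_i}$ is a combination of atoms with coefficient vector $(B\alpha,\sqrt\lambda\alpha,\sqrt\lambda\alpha)$. Therefore
$$|\alpha^\top(K'-K)\alpha|\le2\|\Gamma\|_F\;\alpha^\top(K+\lambda I)\alpha .\tag{8}$$

Put $N=4k+4$, so that $d\ge m\ge10N$. The event $G=\{\Delta(V)\le1/N\}$ is likely by (1). Any two atoms are supported on at most $N$ points in total. Let $\Delta$ be the distortion of $S$ on the span of the differences of those points. We claim that, on $G$,
$$|\Gamma_{uu'}|\le CN\Delta\,\|u\|\|u'\| .\tag{9}$$

If $\Delta\le1/N$, apply Lemma 5 to all linear combinations of $u$ and $u'$, and polarize.

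If $\Delta>1/N$, we bound the two atoms separately. An atom supported in $V$ satisfies $\|Su\|\le C\|u\|$, by Lemma 5 and $G$. Any other atom satisfies $\|Su\|\le C\sqrt{1+\Delta}\,\|u\|$, by (7). So $|\Gamma_{uu'}|\le C(1+\Delta)\|u\|\|u'\|$, and $1+\Delta\le2N\Delta$. This proves (9).

By (1) and (9),
$$\mathbb E\big[1_G\|\Gamma\|_F^2\big]\le\frac{Ck^6}{m},\qquad\mathbb E\Big[1_G\sum_u|\Gamma_{uu}|\Big]\le\frac{Ck^3}{\sqrt m}.$$
So the bounds $\|\Gamma\|_F\le\varepsilon/2$ and $\sum_u\|Su\|^2\le57k$ are both likely. The first, with (8), gives $K'\approx_{\varepsilon,\lambda}K$. Since there are at most $4k$ measures $S\gamma_a$, the second gives
$$\mathrm{tail}_{4k}(K')\le\sum_i\|Sv_i+Sw_i\|^2\le114k\lambda .$$
Thus $\lambda_{4k}(K')\le30\lambda$. ∎

### C.4 The Gaussian Sketch

We now let measures depend on the scale $\tau$. Their inner product is $\int\langle\mu_\tau,\mu'_\tau\rangle_\tau\,\nu(d\tau)$, where $\langle\cdot,\cdot\rangle_\tau$ comes from the kernel $e^{-\tau\|x-y\|^2/2}$. This kernel is positive semidefinite in every dimension, so Lemma 5 applies to it without a restriction on $d$.

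Put $c_i=e^{-\tau\|z_i\|^2/2}$, and redefine
$$w_i=\delta_{x_i}-c_i\delta_{y_i},\qquad v_i=c_i\delta_{y_i}-\sum_aB_{ai}\gamma_a .$$
At each scale, $w_i$ is orthogonal to every measure on $V$, and $\|w_i\|_\tau^2=1-c_i^2$. Hence $\|v_i\|^2+\|w_i\|^2=\rho_i^2$.

It follows that $K=K_0+K_1$, where $K_0$ and $K_1$ are the Gram matrices of the $c_i\delta_{y_i}$ and of the $w_i$. After sketching,
$$K'=K_0'+K_1'+X+X^\top,\qquad X_{ij}=\langle c_i\delta_{Sy_i},Sw_j\rangle .$$

**Bounding $K_1'-K_1$.** Let $\Delta$ be the distortion of $S$ on the span of the differences of $x_i,y_i,x_j,y_j$. By concavity of $s\mapsto1-e^{-s}$, we have $\|Sw_i\|_\tau^2\le C(1+\Delta)\|w_i\|_\tau^2$. Use this for $\Delta>1/4$, and use Lemma 5 with $N=4$ otherwise. Integrating over $\tau$ gives
$$|(K_1'-K_1)_{ij}|\le C\Delta\|w_i\|\|w_j\| .$$
By (1), it is likely that $\|K_1'-K_1\|_F\le Ck\lambda/\sqrt m$.

**Bounding $X$.** Write $Sz_j=a+a'$ with $a\in SV$ and $a'\perp SV$. At scale $\tau$, the projection of $Sw_j$ onto the span of the measures on $SV$ is
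$$\pi_j=e^{-\tau\|a'\|^2/2}\,\delta_{Sy_j+a}-c_j\,\delta_{Sy_j}.$$
Let $s=\tau\|z_j\|^2$ and $D=\dim V<4k$. The vector $Sz_j$ is independent of the restriction of $S$ to $V$. So $\mathbb E\,\tau\|a\|^2=sD/m$, and $\tau\|a'\|^2=s\chi$ with $\chi\sim\chi^2_{m-D}/m$. By concavity again,
$$\|\pi_j\|_\tau\le|e^{-s\chi/2}-e^{-s/2}|+e^{-s/2}\sqrt\tau\|a\|\le|\chi-1|(1-e^{-s/2})+e^{-s/2}\sqrt\tau\|a\| .$$
Since $\mathbb E(\chi-1)^2\le Ck/m$ and $se^{-s}\le1-e^{-s}$, we get $\mathbb E\|\pi_j\|^2\le Ck\|w_j\|^2/m$.

It is therefore likely that $\sum_j\|\pi_j\|^2\le Ck^2\lambda/m$. In that case, for all $\alpha$,
$$|\alpha^\top X\alpha|\le Ck\sqrt{\lambda/m}\;\|\alpha\|\,(\alpha^\top K_0'\alpha)^{1/2}.$$

**Bounding $K_0'-K_0$.** Let $W=(K+\lambda I)^{-1/2}$. Write $\int$ for integration over $\tau\sim\nu$ and a standard Gaussian $\omega\in V$. Define the vector
$$g=W\big(c_i\,e^{\mathrm i\sqrt\tau\langle\omega,y_i\rangle}\big)_{i\le n}.$$
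Then $\int gg^*=WK_0W\preceq I$, and $\int\|g\|^2\le2k$ by (4).

Let $M=I+E$ be the matrix of the quadratic form $\|Su\|^2$ on $V$. Let $\Lambda(\omega)$ be the density of $N(0,M)$ relative to $N(0,I)$. Then
$$W(K_0'-K_0)W=\int(\Lambda-1)\,gg^* .\tag{10}$$

Standard bounds for Gaussian matrices make it likely that $\|E\|\le\eta$ and $|\mathrm{tr}\,E|\le\eta$, where $\eta=C\sqrt{k/m}$. Call this event $G$. Since $2\log\Lambda=\langle\omega,(I-M^{-1})\omega\rangle-\log\det M$, on $G$ we have
$$|\log\Lambda|\le|\langle\omega,E\omega\rangle|+C\eta^2(\|\omega\|^2+k)+\eta .\tag{11}$$
We split (10) at $\|\omega\|^2=C_0k$, for a large constant $C_0$.

*Large frequencies.* Let hats denote Fourier transforms at $\sqrt\tau\omega$. Since $\|WB^\top\|\le1$ and $\|W\|^2\le1/\lambda$,
$$\|g\|^2\le2\sum_a|\hat\gamma_a|^2+\frac2\lambda\sum_i|\hat v_i|^2 .$$
The right side has integral at most $16k$, and each transform in it is a $(4k+1)$-term sum. Lemma 4 with $a=1/4$ gives $\int\|g\|^2e^{\|\omega\|^2/4}\le e^{Ck}$.

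As $\eta$ is small, (11) gives $|\Lambda-1|\le C\eta\,e^{(\|\omega\|^2+k)/8}$. For large $C_0$, the region $\|\omega\|^2>C_0k$ thus contributes at most $C\eta$ to the norm of (10).

*Small frequencies.* Fix $\omega\neq0$ with $\|\omega\|^2\le C_0k$, and let $p=2\lceil\log2k\rceil$. By (11), on $G$,
$$|\log\Lambda|\le\Xi:=C_0k|\chi-1|+Ck/\sqrt m,\qquad\chi=\|S\omega\|^2/\|\omega\|^2\sim\chi^2_m/m .$$
We have $\mathbb Ee^{s(\chi-1)}\le e^{2s^2/m}$ for $|s|\le m/4$. Since $m\ge Ck^2p$, this yields $\|\Xi\|_{L^{2p}}\le Ck\sqrt{p/m}$ and $\|e^\Xi\|_{L^{2p}}\le C$. As $|\Lambda-1|\le\Xi e^\Xi$ on $G$,
$$\mathbb E\big[1_G|\Lambda(\omega)-1|^p\big]\le\big(Ck\sqrt{p/m}\big)^p .$$

Let $H$ be the contribution of this region to (10). For every unit vector $u$, we have $\int|u^*g|^2\le1$ and $|u^*g|\le\|g\|$. Hölder's inequality therefore gives
$$\|H\|^p\le\int1_{\|\omega\|^2\le C_0k}\,|\Lambda-1|^p\,\|g\|^2 .$$
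Hence $\mathbb E[1_G\|H\|^p]\le2k\,(Ck\sqrt{p/m})^p$, and it is likely that $\|H\|\le Ck\sqrt{p/m}$.

The two regions together show that (10) has norm at most $Ck\sqrt{\log(2k)/m}$. In particular $K_0'\preceq2(K+\lambda I)$. Adding the three bounds gives
$$\|W(K'-K)W\|\le Ck\sqrt{\log(2k)/m}\le\varepsilon .\qquad∎$$

### C.5 The Lower Bound

Fix a unit vector $u$, and take the $k$ points $0,hu,\dots,(k-1)hu$. Here $\lambda_k=0$. Let $\alpha$ be the coefficient vector of the $(k-1)$-st finite difference. For a standard normal $g$,
$$\alpha^\top K\alpha=\mathbb E\,|e^{\mathrm ihg}-1|^{2(k-1)} .$$
The same formula gives $\alpha^\top K'\alpha$, with $h\|Su\|$ in place of $h$. For each $S$, the ratio of the two tends to $\|Su\|^{2(k-1)}$ as $h\to0$.

By the reverse Fatou lemma, $\|Su\|^{2(k-1)}\in[1-\varepsilon,1+\varepsilon]$ with probability at least $0.99$. On that event, $\log\|Su\|^2$ lies in a fixed interval of length at most $3\varepsilon/(k-1)$.

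We finish as in the Johnson–Lindenstrauss lower bound of Kane et al. [2011]. By averaging, some fixed $S$ has this property with probability at least $0.99$ over a uniform unit vector $u$. Suppose $m\le d/2$. Let $\Theta$ be the squared length of the projection of $u$ onto an $m$-dimensional space containing the rows of $S$. Then $\Theta\sim\mathrm{Beta}(m/2,(d-m)/2)$, and $\|Su\|^2/\Theta$ is independent of $\Theta$.

The density of $\log\Theta$ is log-concave. Its variance is $\psi_1(m/2)-\psi_1(d/2)$, where $\psi_1$ is the trigamma function. This is at least $1/m$, because $-\psi_1'(x)\ge x^{-2}$. A log-concave density is at most the reciprocal of its standard deviation. Hence
$$0.99\le\frac{3\varepsilon\sqrt m}{k-1},$$
which gives $m\ge(k-1)^2/(10\varepsilon^2)$. ∎

## D Proof of Theorem 2

**Rotation-invariant kernels.** This is Lemma 3.

**Radial kernels.** Let $m_0=O(k^6/\varepsilon^2)$ be the size of the sparse sketch in Theorem 3 for accuracy $\varepsilon/2$. If $d\le m_0$, then $b\le m_0$ and Lemma 3 suffices.

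Otherwise, apply that sketch and regard the sketched points as vectors in $\mathbb R^d$ with at most $m_0$ nonzeros each. Run Algorithm 2 on them with parameters $4k$ and $\varepsilon/120$. The total time is $O(\mathrm{nnz}(A))+n\cdot\mathrm{poly}(k/\varepsilon)$. With probability at least $0.997$, we have $K'\approx_{\varepsilon/2,\lambda_k}K$ and
$$\pm(F^\top F-K')\preceq\frac{\varepsilon}{120}(K'+30\lambda_kI)\preceq\frac\varepsilon2(K+\lambda_kI).$$
Hence $F^\top F\approx_{\varepsilon,\lambda_k}K$.

**Kernel PCA.** Compute $\tilde K=F^\top F$ in factored form, with accuracy $\varepsilon'=\varepsilon/5$. Let $Z$ hold its top $k$ eigenvectors, which take time $n\cdot\mathrm{poly}(k/\varepsilon)$ to compute from $F$.

Let $Q=ZZ^\top$, let $Q_*$ project onto the top $k$ eigenvectors of $K$, and let $P$ project onto the sum of their ranges. Then $P_1=P-Q$ and $P_2=P-Q_*$ are projections of the same rank, which is at most $k$.

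The choice of $Z$ gives $\mathrm{tr}(P_1\tilde K)\le\mathrm{tr}(P_2\tilde K)$. With $\bar K=K+\lambda_kI$, it follows that
$$(1-\varepsilon')\,\mathrm{tr}(P_1\bar K)\le(1+\varepsilon')\,\mathrm{tr}(P_2\bar K).$$
Since $P_2\preceq I-Q_*$, we have $\mathrm{tr}(P_2\bar K)\le\mathrm{tail}_k(K)+k\lambda_k=2\,\mathrm{tail}_k(K)$. Therefore
$$\mathrm{tr}\big((I-Q)K\big)-\mathrm{tail}_k(K)=\mathrm{tr}(P_1\bar K)-\mathrm{tr}(P_2\bar K)\le\frac{4\varepsilon'}{1-\varepsilon'}\,\mathrm{tail}_k(K)\le\varepsilon\,\mathrm{tail}_k(K).\qquad∎$$
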